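\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\fBT}{f_{\mathrm{BT}}}
\newcommand{\eps}{\varepsilon}

\title{\bf Fair Classification with Blockwise Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis, Mehrotra, and Vishnoi studied fair classification when an adversary alters the protected attributes of an $\eta$-fraction of the training samples. They showed that the best possible excess error is $\Theta(\eta)$ and the best possible fairness violation is $\Theta(\eta/\lambda)$, where $\lambda$ is a lower bound on the relevant probability mass in each group. Their learner queries the adversary only once.

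We determine how far these guarantees can be improved with $M$ queries, each returning a block of at least $n$ samples of which at most an $\eta$-fraction is altered. The barrier $\eta/\lambda$ survives $e^{\lambda n}$ queries. The optimal violation then decreases along an explicit curve and stops at $\Theta(\eta\log(1/\lambda))$, which no number of queries can improve. We also find the corresponding curve for the excess error, which stops at $\Theta(\eta\cdot\OPT\log(1/\OPT))$. If a fair classifier with zero error exists, the optimal error tends to zero as $M^{-1/(2\eta n+1)}$, up to a logarithmic factor. Our lower bounds are for statistical rate. One optimization program matches all of them, and it works for every linear-fractional fairness metric.
\end{abstract}

\section{Introduction}

A fair classifier must perform similarly on different protected groups. Training one requires knowing the group of each sample, and this information can be misreported, badly imputed, or tampered with. Small groups are the most exposed, because a few altered records can change their statistics completely.

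Celis, Mehrotra, and Vishnoi~\cite{CMV} quantified this in their $\eta$-Hamming model, where an adversary inspects the training set and changes the protected attributes of any $\eta$-fraction of it. Suppose that the optimal fair classifier accepts a mass of at least $\lambda$ from every group. For $\eta<\lambda/2$, their learner has excess error about $2\eta$ and misses a fairness threshold $\tau$ by about $8\eta\tau/(\lambda-2\eta)$. They also proved that an excess error of $\eta$ and, for $\tau=1$, a violation of order $\eta/\lambda$ are unavoidable.

Their model requires the learner to query the adversary exactly once. Some restriction is needed, because a request for fewer than $1/\eta$ samples would come back unaltered. A minimum request size is enough to rule this out, however. This leaves open whether their lower bounds come from the perturbation rate or from the single query.

\paragraph{Our perturbation model.}
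We keep the adversary of \cite{CMV} and allow $M$ queries, each for at least $n$ samples. The budget applies to each query, so a block of $n$ samples contains at most $k=\eta n$ perturbations. This is how errors are bounded in Hamming's work on block codes~\cite{Hamming}, after which the model is named. It describes data that arrives from many sites, or on many days, with an error limit on each delivery. The total fraction of perturbed samples can still be $\eta$.

\paragraph{Our contributions.}
Let $s=(\log M)/n$ and let $\OPT$ be the error of the optimal fair classifier. Both optimal guarantees are governed by one function,
\[
\Phi(u,s)\asymp\max\left\{\log\frac eu,\ \frac{\log^2(e+s/u)}{u+s}\right\}.
\]
Table~\ref{tab:results} summarizes the bounds. The upper bounds are in Theorem~\ref{thm:upper} and the lower bounds are in Theorems~\ref{thm:fair} and~\ref{thm:acc}.

\begin{table}[h]
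\centering
\begin{tabular}{llll}
\toprule
 & One query~\cite{CMV} & $M$ queries & Unlimited queries\\
\midrule
Fairness violation & $\eta/\lambda$ & $\eta\,\Phi(\lambda,s)$ & $\eta\log(1/\lambda)$\\
Excess error if $\OPT\le\alpha$ & $\eta$ & $\eta\,\alpha\,\Phi(\alpha,s)$ & $\eta\,\alpha\log(1/\alpha)$\\
Error if $\OPT=0$ & $\eta$ & $\eta\,M^{-1/(2k+1)}$ & $0$\\
\bottomrule
\end{tabular}
\caption{Optimal guarantees for $\tau=1$, once $M$ exceeds a polynomial threshold. The first two rows are tight up to absolute constants when $\eta\Phi$ is below an absolute constant. The last row is tight up to a logarithmic factor for a fixed hypothesis class.}
\label{tab:results}
\end{table}

These bounds have three consequences.
\begin{itemize}
\item The fairness lower bound of \cite{CMV} persists, up to a constant, for $e^{\lambda n}$ adaptive queries of unbounded size. Reaching a violation $\nu\ll\eta/\lambda$, when this is possible, takes $\exp\big(\Theta(\frac{k}{\nu}\log^2\frac{\eta}{\lambda\nu})\big)$ queries (Corollary~\ref{cor:queries}).
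\item With enough queries, the dependence on $\lambda$ improves exponentially, and no further. The smallest mass that can be protected drops from $\Theta(\eta)$ to $e^{-\Theta(1/\eta)}$.
\item For every $\eta<1/2$, error $O(\OPT^{1-2\eta})$ is attainable from blocks of size $n$, and the exponent $1-2\eta$ is optimal.
\end{itemize}

\paragraph{Techniques.}
The adversary can move the number of occurrences of an event in a block by at most $k$. This can erase a rare event from a typical block, but not from the occasional block in which the event occurs many times. The frequency of such blocks is very sensitive to the probability of the event. Our learner therefore estimates probabilities from the tails of the block counts.

The lower bounds need an adversary that disguises one distribution as another in atypical blocks too. Changing samples independently, as in \cite{CMV}, does not work, because it eventually exceeds the budget. We instead couple the two binomial counts by their quantiles. We show that they stay within $k$ of each other as far into the tail as $M$ queries can see.

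\section{Related Work}

The closest work is \cite{CMV}, from which we take the adversary, the learning goal, and Assumption~\ref{asmp}. Konstantinov and Lampert~\cite{KL} prove lower bounds under malicious noise in which unfairness also scales with the noise rate divided by a group mass. Blum, Okoroafor, Saha, and Stangl~\cite{BOSS} show that randomized classifiers avoid some of these losses. None of these works imposes a budget on each block.

Without fairness constraints, error of order $\eta$ is unavoidable under malicious and nasty noise~\cite{KearnsLi,BEK}. Blanc~\cite{Blanc} recently found the optimal constants for randomized classifiers. Shen~\cite{Shen} discusses learners that call a nasty-noise oracle more than once. In the standard nasty-noise model, the number of corruptions is binomially distributed. The adversary can then simulate independent corruptions in every call, so repeated calls do not remove the error floor. Our gains come from the fixed budget used in \cite{CMV}.

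Qiao and Valiant~\cite{QV} introduced learning from batches of which a fraction $\beta$ is arbitrary. Aliakbarpour, Braverman, Liu, and Yin~\cite{ABLY} also allow an $\eta$-fraction of every remaining batch to be corrupted, which gives the corruption model closest to ours. They study mean estimation and show that the usual single-sample error in terms of $\eta$ is optimal when $\eta n\ge4\log(4/\beta)$. In our notation this is the regime $s=O(\eta)$. Our results cover all $s$, and Section~\ref{sec:ext} extends them to this two-level model.

Our lower bounds follow the indistinguishability method of \cite{KearnsLi,BEK,CMV}, and the distributions for Theorem~\ref{thm:acc}(b) are those of \cite[Theorem~4.6]{CMV}. Couplings that stay within a given distance go back to Strassen~\cite{Strassen}. Yu~\cite{Yu} studies their large-deviation asymptotics for product measures, whereas we need explicit bounds for every block size and for very small probabilities. Optimizing over all parameter values consistent with the data is a standard idea in robust statistics; see~\cite{DL}.

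\section{Model}

Let $\cD$ be a distribution of triples $(X,Y,Z)\in\cX\times\{0,1\}\times[p]$, consisting of features, a label, and a protected attribute. Let $\cF\subseteq\{0,1\}^{\cX\times[p]}$ have VC dimension $d$, and write $\Err_\cD(f)=\Pr_\cD[f(X,Z)\ne Y]$. Logarithms are natural.

\begin{definition}[\bf Linear-fractional metrics \cite{CHKV,CMV}]
Let $\cE(f)$ and $\cE'(f)$ be events determined by $(f(X,Z),Y,Z)$. Put
\[
q_\ell(f)=\Pr\nolimits_\cD[\cE(f)\mid\cE'(f),Z=\ell]
\qquad\text{and}\qquad
\Omega_\cD(f)=\frac{\min_\ell q_\ell(f)}{\max_\ell q_\ell(f)}.
\]
Statistical rate is the case $q_\ell(f)=\Pr_\cD[f=1\mid Z=\ell]$.
\end{definition}

Given $\tau\in(0,1]$, let $f^\star$ minimize $\Err_\cD$ over $\{f\in\cF:\Omega_\cD(f)\ge\tau\}$, and let $\OPT=\Err_\cD(f^\star)$.

\begin{assumption}[\cite{CMV}]\label{asmp}
The learner knows a number $\lambda>0$ with $\Pr_\cD[\cE(f^\star),\cE'(f^\star),Z=\ell]\ge\lambda$ for all $\ell\in[p]$.
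\end{assumption}

\paragraph{Blockwise $\eta$-Hamming model.}
Fix $n\in\mathbb N$ and $\eta\in(0,1/2)$ such that $k=\eta n$ is a positive integer. The learner makes at most $M$ queries, possibly adaptively. Each query names a size $n'\ge n$. The adversary draws a block of $n'$ fresh independent samples from $\cD$, changes the protected attributes of at most $\lfloor\eta n'\rfloor$ of them, and returns the block. We write $M=\infty$ when any finite number of queries is allowed.

\paragraph{Learning model.}
A learner \emph{$(\eps,\nu)$-learns} $\cF$ with confidence parameter $\delta$ if the following holds for every adversary and every $\cD$ satisfying Assumption~\ref{asmp}. With probability at least $1-\delta$, its output $h$ satisfies
\[
\Err_\cD(h)\le\OPT+\eps\qquad\text{and}\qquad\Omega_\cD(h)\ge\tau-\nu .
\]
Our learner outputs a member of $\cF$. Our lower bounds allow randomized learners and outputs outside $\cF$. Where stated, they also allow a \emph{randomized classifier} $h:\cX\times[p]\to[0,1]$, whose value is the probability of predicting~$1$.

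\section{Theoretical Results}

Until Section~\ref{sec:ext}, we set $s=(\log M)/n$.

\begin{definition}[\bf Resolution function]
For $u\in(0,1]$ and $s\in[0,\infty]$, let
\[
\Phi(u,s)=\min\left\{\frac{\log(ea/u)}{a}\ :\ u\le a\le1,\ \ a\log\frac au\le s\right\}.
\]
The objective decreases in $a$, so the minimum is attained at the largest feasible value. We call it $a(u,s)$.
\end{definition}

Roughly, $a(u,s)$ is the largest fraction of a block that an event of probability $u$ fills in $M$ attempts. We have $\Phi(u,0)=1/u$, and $\Phi(u,s)=\log(e/u)$ for $s\ge\log(1/u)$. Fact~\ref{fact:phi} gives the closed form used in the introduction.

\subsection{An Optimization Framework for Repeated Queries}

Our learner requests $M$ blocks of size $n$. Write $T_u(t)=\Pr[\Bin(n,u)\ge t]$ and
\[
\xi=\frac4M\left(d\log(2Mn+1)+\log\frac{16n(2p+1)}{\delta}\right).
\]
For an event $W$, let $\widehat P(W)$ be the fraction of all received samples that lie in $W$. Let $\widehat G_W(t)$ be the fraction of received blocks with at least $t$ samples in $W$. Let $I(W)$ be the set of $u\in[0,1]$ such that $|u-\widehat P(W)|\le2\eta$ and, for all integers $t$,
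\begin{equation}\label{eq:consistent}
\widehat G_W(t+k)\le2T_u(t)+\xi
\qquad\text{and}\qquad
T_u(t+k)\le2\widehat G_W(t)+\xi .
\end{equation}

\begin{definition}[\bf Block-tolerant program]
Minimize $r$ over $f\in\cF$ and real numbers $r,w_\ell,w'_\ell$, subject to the following constraints for all $\ell,j\in[p]$:
\begin{align*}
&r\in I(f\ne Y),\qquad w_\ell\in I(\cE(f),\cE'(f),Z=\ell),\qquad w'_\ell\in I(\cE'(f),Z=\ell),\\
&w_\ell\ge\lambda,\qquad w'_\ell\ge\lambda,\qquad w_\ell/w'_\ell\ge\tau\cdot w_j/w'_j .
\end{align*}
Let $\fBT$ be the classifier in an optimal solution.
\end{definition}

The sets $I(W)$ are closed, and $f$ enters only through its values on finitely many samples. So the minimum is attained whenever the program is feasible.

\begin{theorem}[\bf Guarantees with repeated queries]\label{thm:upper}
Suppose that Assumption~\ref{asmp} holds and $\xi\le\min\{\eta/4,M^{-1/8}\}$. With probability at least $1-\delta$, we have $\Err_\cD(\fBT)\le\OPT+4\eta$ and all of the following.
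\begin{enumerate}
\item[(a)] $\Omega_\cD(\fBT)\ge\tau-512\,\tau\eta\,\Phi(\lambda,s)$.
\item[(b)] If $\OPT\le\alpha$ and $256\,\eta\,\Phi(\alpha,s)<1$, then $\Err_\cD(\fBT)\le\OPT+256\,\eta\,\alpha\,\Phi(\alpha,s)$.
\item[(c)] If $\OPT=0$, then $\Err_\cD(\fBT)\le24\,\eta\,(3\xi)^{1/(2k+1)}$.
\item[(d)] $\Err_\cD(\fBT)\le4\,\OPT^{1-2\eta}+(3\xi)^{1/n}$.
\end{enumerate}
This holds even if the adversary sees all blocks in advance and replaces $k$ whole samples in each.
\end{theorem}

The condition on $\xi$ holds for all $M\ge M_0$, where $M_0=\mathrm{poly}(d,1/\eta,\log(np/\delta))$. Unlike \cite[Theorem~4.3]{CMV}, the theorem does not require $\eta<\lambda/2$.

\subsection{Impossibility Results}

In this subsection the metric is statistical rate and $\delta<0.49$. We assume that $\cF$ shatters $\{x_A,x_B,x_C\}\times[p]$ for three distinct points of $\cX$. We take $p=2$ except in Theorem~\ref{thm:acc}(c).

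\begin{theorem}[\bf Main result: the fairness guarantee is optimal]\label{thm:fair}
Let $\tau\in(0,1]$, $0<\lambda\le\tau/200$, $M\in\mathbb N\cup\{\infty\}$, and
\[
\nu\le2^{-14}\,\tau\,\min\{1,\ \eta\,\Phi(\lambda,s)\}.
\]
\begin{enumerate}
\item[(a)] No learner that outputs a deterministic classifier can $(\tau/5,\nu)$-learn $\cF$ with $M$ queries.
\item[(b)] If $\tau=1$, no learner can $(\lambda/5,\nu)$-learn $\cF$ with $M$ queries, even with a randomized classifier.
\end{enumerate}
\end{theorem}

For $M\le e^{\lambda n}$ we have $\Phi(\lambda,s)=\Theta(1/\lambda)$, so the one-query barrier remains. For $M=\infty$ the bound has order $\tau\min\{1,\eta\log(1/\lambda)\}$. In particular, some lower bound on $\lambda$ is necessary however many queries are allowed.

\begin{corollary}[\bf Number of queries]\label{cor:queries}
Let $\lambda\le\tau/200$ and $4\eta\le\eps\le\tau/5$. Suppose that
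\[
2^{15}\eta\log\frac e\lambda\le\frac\nu\tau\le2^{-15}\min\Big\{1,\frac\eta\lambda\Big\},
\qquad\text{and put}\qquad
L=\frac{k\tau}{\nu}\log^2\frac{\eta\tau}{\lambda\nu}.
\]
To $(\eps,\nu)$-learn $\cF$ with a deterministic classifier, $e^{\Omega(L)}$ queries are necessary and $\max\{M_0,e^{O(L)}\}$ are sufficient.
\end{corollary}

\begin{theorem}[\bf The accuracy guarantees are optimal]\label{thm:acc}
Let $\lambda=1/7$ and $\tau\in(0,1]$. No learner with $M$ queries achieves any of the following with probability $1-\delta$, even if its output is a randomized classifier that need not be fair.
\begin{enumerate}
\item[(a)] Excess error at most $2^{-13}\alpha\min\{1,\eta\,\Phi(\alpha,s)\}$ whenever $\OPT\le\alpha$. Here $0<\alpha\le1/100$ and $M\le\infty$.
\item[(b)] Error less than $\frac{\eta}{32}M^{-1/(2k+1)}$ whenever $\OPT=0$. Here $M<\infty$.
\item[(c)] Error at most $\alpha^\gamma/2$ whenever $\OPT\le\alpha$. Here $p=3$, $\tau<1$, $M=\infty$, all queries have size $n$, $\gamma\in(1-2\eta,1)$, and $\alpha>0$ is sufficiently small in terms of $n,\eta,\gamma,\tau$.
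\end{enumerate}
\end{theorem}

Parts (a), (b), and (c) match parts (b), (c), and (d) of Theorem~\ref{thm:upper}, respectively.

\subsection{Proof Overview}

Consider an event of probability $u$ and a threshold $t=an$ with $a\gg u$. Multiplying $u$ by $e^\theta$ multiplies $T_u(t)$ by about $e^{\theta an}$. Lowering the threshold by $k$ multiplies it by about $(a/u)^k$. So the adversary can mask the change in $u$ at this threshold roughly when $\theta\le\eta\log(a/u)/a$. The learner can observe the threshold only if $T_u(t)\ge1/M$, which roughly means $a\log(a/u)\le s$. Optimizing over $a$ gives $\theta\approx\eta\,\Phi(u,s)$.

Lemma~\ref{lem:resolve} proves that a larger change is detected. Lemma~\ref{lem:hide} proves that a smaller change can be hidden from every test. We then construct pairs of distributions that differ by such a change and have no good classifier in common.

\section{Proofs}

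\subsection{Preliminaries}

\begin{fact}\label{fact:phi}
As a function of $u$, $\Phi(u,s)$ is non-increasing and $u\,\Phi(u,s)$ is non-decreasing. For finite $s$, $\Phi(u,s)$ is within absolute constant factors of $\max\{\log(e/u),\ \log^2(e+s/u)/(u+s)\}$.
\end{fact}
\begin{proof}
Let $u'>u$ and $a=a(u,s)$. If $a\ge u'$, then $a$ is feasible for $u'$ and has a smaller objective. Otherwise $\Phi(u',s)\le1/u'<1/a\le\Phi(u,s)$.

Next, $u\Phi(u,s)$ is the minimum of $\log(eg)/g$ over $1\le g\le1/u$ with $g\log g\le s/u$. This set shrinks as $u$ grows.

Finally, let $g\ge1$ solve $g\log g=s/u$. Then $\Phi(u,s)=\max\{\log(e/u),\ \log^2(eg)/(ug+s)\}$. The claim follows from $\max\{1,\sqrt{s/u}\}\le g\le1+s/u$.
\end{proof}

In the next lemma and in Section~\ref{sec:hide}, $T_u(t)$ and $\pi_u(t)$ denote $\Pr[\Bin(m,u)\ge t]$ and $\Pr[\Bin(m,u)=t]$ for a general number of trials $m$.

\begin{lemma}[\bf Binomial tails]\label{lem:bin}
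For integers $1\le t\le m$ and $j\ge0$, and for $0<u\le v\le1$:
\begin{enumerate}
\item[(B1)] $u\,\frac{\partial}{\partial u}T_u(t)=t\,\pi_u(t)$.
\item[(B2)] $T_u(t+1)\le\frac{mu}{t+1}T_u(t)$.
\item[(B3)] $(v/u)^{t-mv}\le T_v(t)/T_u(t)\le(v/u)^t$.
\item[(B4)] If $mu\le t$, then $T_u(t)\ge\big(\frac{mu}{4t}\big)^t$.
\item[(B5)] If $mu\le t\le m/2$, then $T_u(t-j)\le\big(\frac{3t}{mu}\big)^jT_u(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating $T_u(t)$ term by term gives a telescoping sum and proves (B1). For (B2), let $B\sim\Bin(m,u)$. Then
\[
(t+1)T_u(t+1)\le\mathbb E\big[B\,\mathbf 1\{B\ge t+1\}\big]=mu\Pr[\Bin(m-1,u)\ge t]\le mu\,T_u(t).
\]
By (B1), the derivative of $\log T_u(t)$ with respect to $\log u$ is $t\,(1-T_u(t+1)/T_u(t))$. By (B2), this lies in $[t-mu,t]$. Integrating gives (B3).

For (B4), form $t$ disjoint sets of $i=\lfloor m/t\rfloor\ge m/(2t)$ trials. Since $iu\le1$, each set contains a success with probability at least $1-e^{-iu}\ge iu/2$, independently of the others.

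For (B5), let $0\le i<t$. Then $\pi_u(i)\le\frac{i+1}{(m-i)u}\pi_u(i+1)\le\frac{2t}{mu}\pi_u(i+1)$. Hence $T_u(i)\le\frac{3t}{mu}T_u(i+1)$, and this is trivially true for $i<0$ as well. Apply it $j$ times.
\end{proof}

We use two published results.

\begin{fact}[\bf Relative deviation bound; {\cite[Theorem~5.1]{BBL}}]\label{fact:vc}
Consider a family of events with growth function $\Pi$, and let $P_N$ be the empirical measure of $N$ independent draws from $P$. With probability at least $1-8\Pi(2N)e^{-N\zeta/4}$, every event $A$ in the family satisfies
\[
|P(A)-P_N(A)|\le\sqrt{\zeta\max\{P(A),P_N(A)\}}.
\]
In particular, $P(A)\le2P_N(A)+\zeta$ and $P_N(A)\le2P(A)+\zeta$.
\end{fact}

\begin{fact}[\bf Strassen's theorem, finite case \cite{Strassen}]\label{fact:strassen}
Let $P$ and $Q$ be measures of equal total mass on a finite set with a relation. Let $\Gamma(A)$ be the set of points related to some point of $A$. If $P(A)\le Q(\Gamma(A))$ for all $A$, then $P$ and $Q$ have a coupling supported on related pairs.
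\end{fact}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Step 1: $f^\star$ Is Feasible}

Let $\mathcal W$ consist of the $2p+1$ events that appear in the program, for all $f\in\cF$.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta$, we have $\Pr_\cD[W]\in I(W)$ for all $W\in\mathcal W$.
\end{lemma}
\begin{proof}
Put $u=\Pr_\cD[W]$, and let $G_W(t)$ be the fraction of \emph{unperturbed} blocks with at least $t$ samples in $W$. By Sauer's lemma, $\mathcal W$ has at most $(2p+1)(2Mn+1)^d$ patterns on $2Mn$ samples. So the events ``the block has at least $t$ samples in $W$,'' with $t\in[n]$, have at most $n$ times as many patterns on $2M$ blocks.

Apply Fact~\ref{fact:vc} to the $M$ blocks with $\zeta=\xi$. With probability at least $1-\delta/2$, for all $W$ and $t$,
\[
G_W(t)\le2T_u(t)+\xi\qquad\text{and}\qquad T_u(t)\le2G_W(t)+\xi .
\]
(For $t\notin[n]$ these are trivial.) The adversary moves each count by at most $k$, so $\widehat G_W(t+k)\le G_W(t)$ and $G_W(t+k)\le\widehat G_W(t)$. This proves \eqref{eq:consistent}.

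Next apply Fact~\ref{fact:vc} to the $Mn$ samples with $\zeta=\xi/n$. With probability at least $1-\delta/2$, all unperturbed frequencies are accurate to within $\sqrt{\xi/n}\le\eta/2$, where we used $1/n\le\eta$. The perturbations add at most $\eta$.
\end{proof}

Assume from now on that this event holds. Then $f^\star$ with its true probabilities is feasible, so the optimal value of the program is at most $\OPT$.

\subsubsection{Step 2: Consistent Values Are Close}

Write $v\preceq u$ if
\begin{equation}\label{eq:prec}
v\le u+4\eta\qquad\text{and}\qquad T_v(t)\le4T_u(t-2k)+3\xi\quad\text{for all integers }t.
\end{equation}
Chaining the two inequalities in \eqref{eq:consistent} shows that $v\preceq u$ for all $u,v\in I(W)$. The relation is preserved when $u$ increases.

\begin{lemma}[\bf Resolution]\label{lem:resolve}
Suppose that $\xi\le e^{-ns/8}$, $v>0$, and $v\preceq u$. Put $\rho(v)=128\,\eta\,\Phi(v,s)$. If $\rho(v)<1/2$, then $u\ge(1-\rho(v))v$. Consequently, $v-u\le2\rho(v)v$ for every value of $\rho(v)$.
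\end{lemma}
\begin{proof}
Let $\rho(v)<1/2$. It suffices to treat $v/2\le u<v$. Indeed, if $u<v/2$, then $v\preceq v/2$, and the conclusion for $v/2$ is a contradiction. Let $a=a(v,s)$. Since $\Phi(v,s)\ge1/a$, we have $a>256\eta$, and hence $an>256$.

If $v>a/32$, then $v-u\le4\eta<128\eta v/a\le\rho(v)v$.

Otherwise let $t=\lfloor an/8\rfloor\ge an/16$. Then
\[
t-nv\ge\frac{an}{32},\qquad nu\le t\le\frac n2,\qquad \frac{4t}{nu}\le\frac av .
\]
By (B4), $T_u(t)\ge(v/a)^t\ge e^{-ns/8}\ge\xi$. By (B5), $T_u(t-2k)\le(a/v)^{2k}T_u(t)$. Combining these with (B3) and \eqref{eq:prec},
\[
(v/u)^{an/32}\le\frac{T_v(t)}{T_u(t)}\le7(a/v)^{2k}\le(ea/v)^{2k}.
\]
Therefore $1-u/v\le\log(v/u)\le64\,\eta\,\Phi(v,s)\le\rho(v)$. The last claim of the lemma is trivial when $\rho(v)\ge1/2$.
\end{proof}

\subsubsection{Step 3: Fairness and Accuracy of $\fBT$}

\emph{Part (a).} If $\rho(\lambda)\ge1/2$, the claim is trivial. Otherwise, compare one of the values $w_\ell,w'_\ell$ in the optimal solution with the true probability of its event. Both lie in the same set $I(W)$, and the larger is at least $\lambda$. By Lemma~\ref{lem:resolve} and Fact~\ref{fact:phi}, the smaller is at least $1-\rho(\lambda)$ times the larger. Each ratio $q_\ell(\fBT)/q_j(\fBT)$ involves four such probabilities. So it is at least $\tau(1-\rho(\lambda))^4\ge\tau(1-4\rho(\lambda))$.

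For the remaining parts, let $v=\Err_\cD(\fBT)$ and assume $v>0$. Both $v$ and the optimal value of the program lie in $I(\fBT\ne Y)$. Hence $v\preceq\OPT$, and in particular $v\le\OPT+4\eta$.

\emph{Part (b).} If $v\le\alpha$, then $v-\OPT\le2\rho(v)v\le2\rho(\alpha)\alpha$ by Fact~\ref{fact:phi}. If $v>\alpha$, then $\rho(v)\le\rho(\alpha)<1/2$. Lemma~\ref{lem:resolve} gives $v\le2\alpha$ and $v-\OPT\le\rho(\alpha)v\le2\rho(\alpha)\alpha$.

\emph{Part (c).} Let $t=2k+1\le n$ and $v'=\min\{v,t/n\}$. Since $v\le4\eta$, we have $v\le2v'$. Since $T_0(1)=0$, (B4) and \eqref{eq:prec} give $\big(\frac{nv'}{4t}\big)^t\le T_{v'}(t)\le T_v(t)\le3\xi$. Thus $v\le8(t/n)(3\xi)^{1/t}\le24\eta(3\xi)^{1/t}$.

\emph{Part (d).} Taking $t=n$ in \eqref{eq:prec} gives $v^n\le4\cdot2^n\,\OPT^{n-2k}+3\xi$. Take $n$-th roots and use $n\ge3$. \qed

\subsection{The Adversary Can Hide a Multiplicative Change}\label{sec:hide}

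The first lemma measures how large a change of probability one perturbation can absorb.

\begin{lemma}[\bf One perturbation]\label{lem:step}
Let $0<\mu<t_*$ and $0\le\sigma\le\log(t_*/\mu)/(2t_*)$. Let $0<v\le1/2$ with $mv\le\mu$, and put $u=ve^{-\sigma}$. Then $T_v(t+1)\le T_u(t)$ for all integers $t\le t_*$.
\end{lemma}
\begin{proof}
The claim is trivial for $t\le0$ and for $t\ge m$, so assume $1\le t<m$. Since $(\log y)/y\le1/e$ for all $y>0$, we have $\mu\sigma\le1/(2e)$.

\medskip\noindent{\bf (Case A) $t\le e\mu$:} For $w\in[u,v]$,
\[
\frac{\pi_w(t)}{\pi_v(t)}\le\Big(\frac{1-u}{1-v}\Big)^m\le e^{2m(v-u)}\le e^{2\mu\sigma}\le2 .
\]
By (B1) and $t\sigma\le1/2$,
\[
T_v(t)-T_u(t)=\int_u^vt\,\pi_w(t)\frac{dw}{w}\le2t\sigma\,\pi_v(t)\le\pi_v(t)=T_v(t)-T_v(t+1).
\]

\noindent{\bf (Case B) $e\mu<t\le t_*$:} The function $\log(t/\mu)/t$ decreases on this range, so $\sigma t\le\log(t/\mu)$. By (B2) and (B3),
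\[
T_v(t+1)\le\frac\mu t\,T_v(t)\le\frac\mu t\,e^{\sigma t}\,T_u(t)\le T_u(t).\qedhere
\]
\end{proof}

Call a randomized map on blocks a \emph{relabeling} if it changes only protected attributes. On a block of size $n'$, it \emph{overflows} if it changes more than $\lfloor\eta n'\rfloor$ of them.

\begin{lemma}[\bf Hiding]\label{lem:hide}
Let $p=2$, $0<u\le1/200$, and $s\in[0,\infty]$. Put
\begin{equation}\label{eq:theta}
\theta=2^{-10}\min\{1,\eta\,\Phi(u,s)\}\qquad\text{and}\qquad v=ue^\theta\le1.001\,u .
\end{equation}
Suppose that $\cD$ gives mass $R\ge1/4$ to a feature-label pair $(x,y)$ and mass $v$ to $(x,y,2)$. Obtain $\cD_0$ by moving mass $v-u$ from $(x,y,2)$ to $(x,y,1)$. Then for every $n'\ge n$, some relabeling maps $\cD^{n'}$ to $\cD_0^{n'}$ and overflows with probability at most $e^{-64-ns}$.
\end{lemma}
\begin{proof}
Set
\[
a=a(u,s),\quad b=\min\{1,64(a+\eta)\},\quad\mu=8un',\quad t_*=bn',\quad k'=\lfloor\eta n'\rfloor\ge\eta n'/2 .
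\]
If $b<1$, then $b/(8u)\ge ea/u$. If $b=1$, then $b/(8u)\ge\sqrt{e/u}\ge\sqrt{ea/u}$, because $u\le1/200$. In both cases,
\begin{equation}\label{eq:budget}
k'\cdot\frac{\log(t_*/\mu)}{2t_*}\ \ge\ \frac{\eta\log(b/(8u))}{4b}\ \ge\ \frac{\eta\log(ea/u)}{512(a+\eta)}\ \ge\ \theta .
\end{equation}
For the last inequality, the fraction is at least $2^{-10}\eta\Phi(u,s)$ if $a\ge\eta$, and at least $2^{-10}$ if $a<\eta$.

\emph{The coupling.} Condition on all features and labels in the block. Suppose that $m$ samples have the pair $(x,y)$. Each of them is in group $2$ independently, with probability $v/R$ under $\cD$ and $u/R$ under $\cD_0$. We have $v/R\le8u\le1/2$ and $mv/R\le\mu$. By \eqref{eq:budget}, we may apply Lemma~\ref{lem:step} $k'$ times with $\sigma=\theta/k'$. This gives
\[
T_{v/R}(t)\le T_{u/R}(t-k')\qquad\text{for all integers }t\le t_*.
\]
Let $V$ be uniform on $(0,1)$, and define
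\[
B=\max\{t:T_{v/R}(t)\ge V\},\qquad B_0=\max\{t:T_{u/R}(t)\ge V\}.
\]
These have laws $\Bin(m,v/R)$ and $\Bin(m,u/R)$. We always have $B_0\le B$, and we have $B_0\ge B-k'$ whenever $B\le t_*$.

\emph{The relabeling.} Observe the number $B$ of samples equal to $(x,y,2)$, and draw $B_0$ from its conditional law given $B$. Move a uniformly random set of $B-B_0$ of these samples to group $1$. The samples left in group $2$ form a uniformly random subset of size $B_0$ among the $m$ samples. So the new block has law $\cD_0^{n'}$.

\emph{Overflow.} This requires $B>t_*$, which is impossible if $b=1$. If $b<1$, then $a<1$, so $a\log(a/u)=s$. Also $t_*/(e\mu)\ge8a/(eu)\ge ea/u$. By the Chernoff bound,
\[
\Pr[B>t_*]\le(e\mu/t_*)^{t_*}\le\exp\big(-64n(a+\eta)\log(ea/u)\big)\le e^{-64(ns+k)}\le e^{-64-ns}.\qedhere
\]
\end{proof}

\begin{lemma}[\bf Two indistinguishable distributions]\label{lem:two}
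Suppose that, for every permitted size $n'$, there are relabelings that map $\cD_1^{n'}$ and $\cD_2^{n'}$ to the same law. Suppose that each overflows with probability at most $1/(100M)$, read as $0$ if $M=\infty$. If no classifier meets a given requirement under both distributions, then every learner fails it with probability at least $0.49$ under one of them.
\end{lemma}
\begin{proof}
Consider an ideal run in which the relabeling is always applied. By induction over the queries, the learner's view has the same law under $\cD_1$ and $\cD_2$. So its output fails under one of them with probability at least $1/2$.

The real adversary applies the relabeling unless it overflows, in which case it returns the block unchanged. The real and ideal runs differ with probability at most $1/100$.
\end{proof}

For $s=(\log M)/n$, the relabelings of Lemma~\ref{lem:hide} meet this overflow condition.

\subsection{Proof of Theorem~\ref{thm:fair}}

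Take $u=\lambda$, with $\theta$ and $v$ as in \eqref{eq:theta}. Then $\nu\le\tau\theta/16$ and $1-e^{-\theta}>\theta/2$.

\subsubsection{Deterministic Classifiers}

Let $r=\tau u/(u+v)$, $c=r(1-u-v)$, and $R=(1-c)/2$. Then $0.49\tau\le c\le1/2$ and $R\ge1/4$. Let $Y=\mathbf 1[X=x_C]$, and give $(X,Z)$ the following masses.
\begin{center}
\begin{tabular}{c ccc c ccc}
\toprule
 & \multicolumn{3}{c}{$\cD_1$} && \multicolumn{3}{c}{$\cD_2$}\\
 & $x_A$ & $x_B$ & $x_C$ && $x_A$ & $x_B$ & $x_C$\\
\midrule
$Z=1$ & $R-v$ & $R-u$ & $c$ && $R-u$ & $R-v$ & $c$\\
$Z=2$ & $v$ & $u$ & $0$ && $u$ & $v$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Lemma~\ref{lem:hide}, applied at $(x_A,0)$ for $\cD_1$ and at $(x_B,0)$ for $\cD_2$, leads to the same $\cD_0$. So Lemma~\ref{lem:two} applies.

A classifier that errs on any of the three points of group $1$ has error at least $\min\{c,R-v\}\ge0.24\tau$. Every other classifier has acceptance rate $r$ on group $1$. Its rate on group $2$ is one of
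\[
0,\qquad\frac u{u+v},\qquad\frac v{u+v},\qquad1 .
\]
The corresponding fairness values are $0$, $\tau$, $\tau e^{-\theta}$, and $r<\tau e^{-\theta}$.

Thus, on the support, $f^\star$ accepts exactly $(x_C,1)$ and the lighter point of group $2$. It has error $u$ and satisfies Assumption~\ref{asmp}.

Now $0.24\tau-u>\tau/5$ and $\tau e^{-\theta}<\tau-\nu$. So a successful classifier must also accept the lighter point of group $2$ and reject the heavier one. The lighter point is $x_B$ under $\cD_1$ and $x_A$ under $\cD_2$, so no classifier succeeds under both. This proves (a).

\subsubsection{Randomized Classifiers}

Let $\tau=1$, $\Delta=v-u$, $R=1/2-\Delta$, and $Y=\mathbf 1[X=x_A]$. Use the following masses.
\begin{center}
\begin{tabular}{c ccc c ccc}
\toprule
 & \multicolumn{3}{c}{$\cD_1$} && \multicolumn{3}{c}{$\cD_2$}\\
 & $x_A$ & $x_B$ & $x_C$ && $x_A$ & $x_B$ & $x_C$\\
\midrule
$Z=1$ & $R-v$ & $R-u$ & $\Delta$ && $R-u$ & $R-v$ & $\Delta$\\
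$Z=2$ & $v$ & $u$ & $\Delta$ && $u$ & $v$ & $\Delta$\\
\bottomrule
\end{tabular}
\end{center}
Lemma~\ref{lem:hide}, applied at $(x_A,1)$ and $(x_B,0)$ respectively, again leads to a common $\cD_0$. The two groups have masses $1-2v$ and $2v$.

Under $\cD_i$, consider the classifier that accepts $x_A$ in both groups and $x_C$ in group $i$. It has rate $1/2$ on both groups and error $\Delta$. So $\OPT\le\Delta<u$. This forces $f^\star$ to accept $x_A$ in both groups, and Assumption~\ref{asmp} holds.

Suppose that $h$ has excess error at most $u/5$ under $\cD_1$. Its error is then at most $u/4$, which forces $h(x_A,2)-h(x_B,2)\ge3/4$. Between $\cD_1$ and $\cD_2$, its rate on group $2$ therefore changes by at least $3\Delta/(8v)$. Its rate on group $1$ changes by at most $\Delta/(1-2v)\le\Delta/(8v)$.

Hence, under one of the distributions, the two rates differ by at least
\[
\frac{\Delta}{8v}=\frac{1-e^{-\theta}}8>\frac\theta{16}\ge\nu .
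\]
Both rates are at most $1$, so the fairness value of $h$ under that distribution is less than $1-\nu$. Lemma~\ref{lem:two} proves (b). \qed

\subsubsection{Proof of Corollary~\ref{cor:queries}}

Put $y=\eta\tau/(\lambda\nu)\ge2^{15}$. For $c\in\{2^{-9},2^{14}\}$, let $g\ge1$ solve $g=(y/c)\log(eg)$. Since $1\le\log(eg)\le2\sqrt g$, we have $y/c\le g\le4(y/c)^2$. Thus $\log g=\Theta(\log y)$ and $g=\Theta(y\log y)$.

We have $\log(eg)/(g\lambda)=c\nu/(\eta\tau)>\log(e/\lambda)$, which implies $g\lambda<1$. So $s_c=\lambda g\log g$ satisfies
\[
\Phi(\lambda,s_c)=\frac{c\nu}{\eta\tau}\qquad\text{and}\qquad ns_c=\Theta(n\lambda y\log^2y)=\Theta(L).
\]
The function $\Phi$ is non-increasing in $s$. For $c=2^{-9}$, Theorem~\ref{thm:upper} gives a learner whenever $M\ge M_0$ and $\log M\ge ns_c$. For $c=2^{14}$, Theorem~\ref{thm:fair}(a) excludes one whenever $\log M\le ns_c$. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}

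In each construction, the classifier that predicts the more likely label at every point $(x,z)$ is fair. By the shattering assumption, it agrees with $f^\star$ on the support.

\subsubsection{Small Optimal Error}

Take $u=\alpha/3$, with $\theta$ and $v$ as in \eqref{eq:theta}. Let $w=(u+v)/2$ and $R=(1/2+w-u)/2\ge1/4$. Define $\cD_1$ by the following masses, and define $\cD_2$ by exchanging $x_A$ and $x_B$.
\begin{center}
\begin{tabular}{cccc}
\toprule
 & $x_A$ & $x_B$ & $x_C$\\
\midrule
$Z=1,\ Y=1$ & $R-v$ & $R-u$ & $0$\\
$Z=1,\ Y=0$ & $0$ & $0$ & $u+w$\\
$Z=2,\ Y=1$ & $v$ & $u$ & $1/2-4w$\\
$Z=2,\ Y=0$ & $w$ & $w$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Each group has mass $1/2$, and the most accurate classifier rejects mass $u+w$ from each. So it has fairness value $1$, satisfies Assumption~\ref{asmp}, and has error $u+w\le\alpha$. Lemma~\ref{lem:hide}, applied at $(x_A,1)$ and $(x_B,1)$ respectively, leads to a common $\cD_0$.

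In group $2$, the more likely label at each of $x_A$ and $x_B$ differs between the two distributions. Predicting the other label costs $(v-u)/2$. So the excess errors of any randomized classifier under $\cD_1$ and $\cD_2$ sum to at least $v-u$. By Fact~\ref{fact:phi}, one of them is at least
\[
\frac{v-u}2\ge\frac{\alpha\theta}6>2^{-13}\alpha\min\{1,\eta\,\Phi(\alpha,s)\}.
\]
Lemma~\ref{lem:two} proves (a).

\subsubsection{Zero Optimal Error}

Let $w=\frac\eta{16}M^{-1/(2k+1)}$. The attribute $Z$ is uniform and independent of $X$. The points $x_A$ and $x_C$ each have mass $w/2$, and we call samples at these points \emph{rare}. The point $x_B$ has mass $1-w$ and label $1$.

Under $\cD_1$, a rare sample has label $1$ exactly when $(X,Z)$ is $(x_A,1)$ or $(x_C,2)$. Under $\cD_2$, it has the opposite label. In both cases, the perfect classifier accepts mass $1/2-w/4$ from each group. So $\OPT=0$ and Assumption~\ref{asmp} holds. The errors of any randomized classifier under $\cD_1$ and $\cD_2$ sum to at least $w$.

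The two distributions have the same marginal on $(X,Y)$. Given $(X,Y)$, the attribute of a rare sample is determined, and it is opposite under the two distributions. Suppose that a block has $j$ rare samples. Under $\cD_1$, flip the attributes of the first $\lfloor j/2\rfloor$ of them. Under $\cD_2$, flip those of the last $\lceil j/2\rceil$. The resulting laws are equal.

With $k'=\lfloor\eta n'\rfloor\ge k$, an overflow requires $j\ge2k'+1$. Since $\eta n'\le2k'+1$, its probability is at most
\[
\Big(\frac{en'w}{2k'+1}\Big)^{2k'+1}\le\Big(\frac{ew}\eta\Big)^{2k+1}\le\frac{(e/16)^3}M\le\frac1{100M}.
\]
Lemma~\ref{lem:two} proves (b).

\subsubsection{The Exponent $1-2\eta$}

Let $v=\alpha^\gamma>\alpha$. In both distributions, each of the triples $(x_B,1,2)$, $(x_B,1,3)$, $(x_C,0,1)$, and $(x_C,0,2)$ has mass $1/6$. The other triples $(x,y,z)$ in the support are as follows.
\begin{center}
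\begin{tabular}{ccccc}
\toprule
 & $(x_A,1,2)$ & $(x_A,1,1)$ & $(x_A,0,2)$ & $(x_A,0,3)$\\
\midrule
$\cD_1$ & $v$ & $1/6-v$ & $\alpha$ & $1/6-\alpha$\\
$\cD_2$ & $\alpha$ & $1/6-\alpha$ & $v$ & $1/6-v$\\
\bottomrule
\end{tabular}
\end{center}
The most accurate classifier has error $\alpha$. As $\alpha\to0$, its rate on each group tends to $1/2$ and its accepted mass in each group tends to $1/6$. So for small $\alpha$ it is fair and satisfies Assumption~\ref{asmp}. The errors of any randomized classifier under $\cD_1$ and $\cD_2$ sum to at least $v+\alpha$, so one of them exceeds $\alpha^\gamma/2$.

It remains to couple $\cD_1^n$ and $\cD_2^n$ so that the two blocks always differ only in attributes, and in at most $2k$ of them. Given such a coupling, each relabeling samples the other block conditionally and outputs a fixed midpoint of the pair. Neither overflows, so Lemma~\ref{lem:two} proves (c).

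Fix all features, all labels, and the attributes of the samples with $X\ne x_A$. Let $S$ be the set of blocks in the support that agree with these choices. Then $|S|\le2^n$, and both laws give $S$ mass $6^{-n}$. Relate two blocks of $S$ if they differ in at most $2k$ positions. Call a sample \emph{rare} if $(X,Z)=(x_A,2)$. Exactly one block $\omega_0\in S$ has no rare sample.

Let $\omega\in S$ have $r\ge1$ rare samples. Change the attributes of $\min\{r,2k\}$ of them to get a related block $\omega'\in S$. Since $r\le n$, this leaves at most $(1-2\eta)r$ rare samples. For small $\alpha$ and any $i,j\in\{1,2\}$,
\[
\cD_j^n(\omega')\ \ge\ 7^{-n}\alpha^{(1-2\eta)r}\ \ge\ 2^n\alpha^{\gamma r}\ \ge\ 2^n\,\cD_i^n(\omega).
\]
The middle inequality uses $\gamma>1-2\eta$. Applying this to the most likely block of a set $A\subseteq S$ gives
\begin{equation}\label{eq:hall}
\cD_i^n(A)\le\cD_j^n(\Gamma(A))\qquad\text{whenever }\omega_0\notin A .
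\end{equation}
If $\omega_0\in A$, let $A'=S\setminus\Gamma(A)$. Then $\omega_0\notin A'$, and $\Gamma(A')$ is disjoint from $A$. By \eqref{eq:hall},
\[
\cD_2^n(\Gamma(A))=6^{-n}-\cD_2^n(A')\ge6^{-n}-\cD_1^n(\Gamma(A'))\ge\cD_1^n(A).
\]
Fact~\ref{fact:strassen} now gives the required coupling on each set $S$. \qed

\section{Extensions of Theoretical Results}\label{sec:ext}

\subsection{Some Blocks Exceed the Budget}

Suppose that the learner receives $M$ blocks of size $n$, and that the budget may be ignored in up to $\beta M$ of them. This is the two-level model of \cite{ABLY}, applied to protected attributes. In this model $1/\beta$ takes the place of $M$.

\begin{theorem}
Let $0<\beta\le\eta/2$ and $s=\log(1/\beta)/n$. Theorems~\ref{thm:fair} and~\ref{thm:acc}(a) hold with this $s$ for every finite $M$. If Assumption~\ref{asmp} holds and $\xi\le\min\{\beta,\eta/4\}$, then the program with $\xi+2\beta$ in place of $\xi$ satisfies Theorem~\ref{thm:upper}(a) and (b) with this $s$.
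\end{theorem}
\begin{proof}
In Lemma~\ref{lem:hide}, a block overflows with probability at most $e^{-64}\beta$. By Markov's inequality, more than $\beta M$ blocks overflow with probability at most $e^{-64}$. Otherwise the adversary can carry out the ideal run of Lemma~\ref{lem:two}. This proves the lower bounds.

For the upper bounds, the exempt blocks change $\widehat G_W(t)$ and $\widehat P(W)$ by at most $\beta$. Since $\eta/2+\eta+\beta\le2\eta$, Lemma~\ref{lem:cover} holds with $\xi+2\beta$ in place of $\xi$. Since $\beta<1/4$, we have $\xi+2\beta\le3\beta\le\beta^{1/8}=e^{-ns/8}$. So Lemma~\ref{lem:resolve} and Step 3 apply unchanged.
\end{proof}

\subsection{One Query with Evenly Spread Perturbations}

Consider a single query of $Mn$ samples, in which the adversary may change at most $k\ge2$ attributes among any $n$ consecutive samples. Cutting the sample into blocks shows that Theorem~\ref{thm:upper} applies.

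Conversely, a window of length $n$ meets at most two blocks. So a blockwise adversary with budget $\lfloor k/2\rfloor\ge k/3$ is admissible, and Theorems~\ref{thm:fair} and~\ref{thm:acc}(a) hold with $\eta/3$ in place of $\eta$. The first two rows of Table~\ref{tab:results} therefore describe this model as well.

\section{Limitations and Conclusion}

We determined, up to constants, how much repeated queries improve fair classification against a Hamming adversary. The one-query fairness barrier holds for $e^{\lambda n}$ queries. Beyond that point, the dependence on $\lambda$ can be reduced from $1/\lambda$ to $\log(1/\lambda)$, and no further.

The improvement requires a budget that nearly all blocks obey. Independent errors at rate $\eta/2$ exceed the budget in a fraction $e^{-\Theta(k)}$ of the blocks. This corresponds to $s=\Theta(\eta)$ in Section~\ref{sec:ext}, which gives no asymptotic gain when $\eta\le\lambda$.

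Our results are information-theoretic. We have not optimized the constants, run experiments, or given an efficient solver for the program. The lower bounds concern statistical rate, and the fairness bound for randomized classifiers covers only $\tau=1$. The exact exponent $1-2\eta$ is proved for three groups and $\tau<1$. The optimal dependence on the VC dimension when $\OPT=0$ remains open.

\end{document}
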